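# An Inexact Newton Method with Sorted Branches for the Generalized Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic inexact Newton-type method for the generalized nonlinear complementarity problem over a polyhedral cone in $R^m$. Sorting the constraints selects at most $m+1$ of the possibly exponentially many complementary branches, and a trial step solves one convex quadratic program on each. For arbitrary continuously differentiable data, every accumulation point is a Bouligand stationary point of the residual. If $F'$ is invertible there and $G'F'^{-1}$ is coherently oriented, the point is a solution and the convergence is superlinear (quadratic for locally Lipschitz Jacobians). This replaces the positive definiteness, rank and BD-regularity assumptions of Li and Che. For bounded Lipschitz Jacobians, a Polyak–Łojasiewicz inequality for the residual gives an explicit global linear rate. If in addition the solution is unique, the residual falls from $r_0$ to $\epsilon$ in at most $N_0+\lceil\log_2\log_2(r_0/\epsilon)\rceil$ iterations. Here $N_0$ is polynomial in $m$, $r_0$, the constants of the problem and the algorithm, and a condition number of the cone. It depends neither on $\epsilon$ nor on a strict complementarity margin.

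## 1. Introduction

Let $F,G:R^n\to R^m$ be continuously differentiable, and let $\mathcal K\subseteq R^m$ be a closed convex cone. The generalized nonlinear complementarity problem (GNCP) asks for $x\in R^n$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0, \tag{1.1}$$

where $\mathcal K^\circ=\{w\mid v^\top w\ge0\text{ for all }v\in\mathcal K\}$. As in [1–4], the cone is polyhedral:

$$\mathcal K=\{v\mid Av\ge0,\ Bv=0\},\qquad \mathcal K^\circ=\{A^\top\lambda+B^\top\mu\mid\lambda\ge0\}. \tag{1.2}$$

The rows $a_1^\top,\dots,a_s^\top$ of $A$ are scaled to unit length. We impose no rank condition on $A$ or $B$, and we allow $m\ne n$.

Andreani et al. [2] turned the GNCP into a smooth problem with simple bounds. Wang et al. [3] solved it by a nonsmooth Levenberg–Marquardt method, and Zhang et al. [4] by a smoothing Newton method. In [1], Li and Che combined a smoothed penalized Fischer–Burmeister function with a nonmonotone line search, for $m=n$. Their algorithm is well defined when $B$ has full row rank and $F'^\top G'$ is positive definite at the iterates. Its accumulation points are stationary for a merit function, and they are solutions when $G'F'^{-1}$ is positive definite on the null space of $B$. The rate is superlinear or quadratic at a BD-regular solution [1, Theorems 3.1 and 4.3–4.5].

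Positive definiteness is stronger than well-posedness. Robinson [5] showed that the linearized problem is uniquely solvable for all right-hand sides exactly when its matrix is *coherently oriented*. Ralph's path search [6] converges globally and quadratically under conditions of this kind. However, its steps are computed by complementary pivoting [7, 8], which can require exponentially many pivots [9].

For the nonnegative orthant, Ferris and Ralph [10] gave a method with cheap steps whose accumulation points admit no descent direction for the residual. Theirs is the closest earlier work. Olikier and Waldspurger [11] proved this form of stationarity for the projected gradient method on any closed set. For (1.1), their method needs a projection onto a union of up to $2^s$ polyhedra. That projection is explicit for the orthant, but we know no polynomial method for it on a general cone (1.2).

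Fast local convergence without nonsingularity is known under error bounds [12–15]. For boxes, Roubal [16] recently gave an explicit region of quadratic convergence, whose size depends on the smallest residual of a wrong branch. Polynomial iteration bounds of $\log(1/\epsilon)$ type are available for smoothing Newton methods in symmetric cone programming [17] and for interior point methods on sufficient linear complementarity problems [18].

The question addressed here is whether a few convex subproblems per step suffice, on every polyhedral cone, to obtain the global guarantees above together with an iteration bound. They do, by a decomposition lemma (Lemma 2.8) that is the main new tool of the paper. We prove the following.

1. With no assumption beyond continuous differentiability, every accumulation point is Bouligand stationary (Theorem 4.4).
2. If $F'$ is invertible and $G'F'^{-1}$ is coherently oriented at one accumulation point, the whole sequence converges superlinearly to a solution. The rate is quadratic for locally Lipschitz Jacobians (Corollary 4.7).
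3. For bounded Lipschitz Jacobians, a Polyak–Łojasiewicz inequality on the initial level set gives a global linear rate. If the solution is also unique, all but an explicitly bounded number of iterations are quadratic (Theorem 4.8). These assumptions require neither monotonicity nor coherent orientation.

To our knowledge, no deterministic bound of this kind was known for general polyhedral cones, even for affine coherently oriented problems. The price is that a trial step solves up to $m+1$ convex quadratic programs, whereas a step in [1] solves one linear system.

Section 2 contains the reformulation and the decomposition lemma. Section 3 treats stationary points and regularity. The algorithm and its analysis are in Section 4, followed by examples in Section 5 and concluding remarks in Section 6.

Throughout, norms are Euclidean, $F'(x)$ is the Jacobian of $F$, and $\mathcal N(B)$ is the null space of $B$. We write $\Pi$ for the projection onto $\mathcal K$, and $C^\circ=\{w\mid v^\top w\ge0\text{ for all }v\in C\}$ for any cone $C$.

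## 2. Preliminaries

Let

$$\mathcal C=\{(u,w)\in\mathcal K\times\mathcal K^\circ\mid u^\top w=0\},\qquad \mathcal D=R^n\times\mathcal C .$$

For $y=(u,w)$ and $z=(x,y)$, put

$$H(z)=\begin{pmatrix}F(x)-u\\ G(x)-w\end{pmatrix},\qquad T(z)=\tfrac12\|H(z)\|^2. \tag{2.1}$$

The solutions of the GNCP correspond one to one to the zeros of $H$ in $\mathcal D$. The Jacobian $H'(z)$ depends only on $x$.

The set $\mathcal C$ is the union of the convex polyhedral *branches*

$$\mathcal C_I=\Big\{(u,w)\ \Big|\ u\in\mathcal K,\ a_i^\top u=0\ (i\in I),\ w=\sum_{i\in I}\lambda_ia_i+B^\top\mu,\ \lambda\ge0\Big\}, \tag{2.2}$$

where $I\subseteq\{1,\dots,s\}$. Hence the tangent cone

$$\mathcal T(z)=\{d\mid z+td\in\mathcal D\text{ for all small }t\ge0\}$$

is closed and agrees with $\mathcal D-z$ near the origin.

**Definition 2.1.** For $z\in\mathcal D$, let

$$\chi(z)=\max\{-\nabla T(z)^\top d\mid d\in\mathcal T(z),\ \|d\|\le1\}.$$

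The point $z$ is *(Bouligand) stationary* if $\chi(z)=0$.

When $F$ and $G$ are affine, $T$ is convex on each branch. The stationary points are then exactly the local minimizers of $T$ on $\mathcal D$.

**Definition 2.2** (compare [12]). A zero $z^*\in\mathcal D$ of $H$ is *semistable* if there is $\kappa\ge1$ such that $\|z-z^*\|\le\kappa\|H(z)\|$ for all $z\in\mathcal D$ near $z^*$.

**Definition 2.3.** For a face $\Phi$ of $\mathcal K$, let $P_\Phi$ be the orthogonal projector onto its span. A matrix $M\in R^{m\times m}$ is *coherently oriented* on $\mathcal K$ if the determinants of all the matrices $M_\Phi=MP_\Phi+I-P_\Phi$ have the same nonzero sign.

**Lemma 2.4** (see [5]). *If $M$ is coherently oriented on $\mathcal K$, then $\zeta\mapsto M\Pi(\zeta)+\zeta-\Pi(\zeta)$ is a homeomorphism of $R^m$ onto itself.*

This map is piecewise linear with pieces $M_\Phi$. Its inverse is therefore Lipschitz with constant $\nu(M)=\max_\Phi\|M_\Phi^{-1}\|$. We also recall that $\zeta\mapsto(\Pi(\zeta),\Pi(\zeta)-\zeta)$ is a nonexpansive bijection from $R^m$ onto $\mathcal C$, with inverse $(u,w)\mapsto u-w$.

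Let $\mathcal L=\mathcal K\cap(-\mathcal K)$, and let $\mathcal E$ be the finite set of unit generators of the extreme rays of $\mathcal K\cap\mathcal L^\perp$. Define

$$\delta=\min\{a_i^\top g\mid 1\le i\le s,\ g\in\mathcal E,\ a_i^\top g>0\},\qquad \gamma=\frac{5m^2}{\delta^2}, \tag{2.3}$$

with $\delta=1$ if $\mathcal E$ is empty. Then $0<\delta\le1$. This number is related to the $\delta$-distance used in linear programming [19]. It enters only the analysis.

By Carathéodory's theorem, every $u\in\mathcal K$ can be written as

$$u=u_0+\sum_{j=1}^p\alpha_jg_j,\qquad u_0\in\mathcal L,\quad g_j\in\mathcal E,\quad\alpha_j>0,\quad p\le m. \tag{2.4}$$

**Lemma 2.5.** *Let $u$ be as in (2.4), let $\beta\ge0$, and suppose that $a_i^\top u\le\beta$ for all $i\in I$. Let $v$ be the sum of those terms $\alpha_jg_j$ for which $a_i^\top g_j>0$ for some $i\in I$. Then each of these terms has $\alpha_j\le\beta/\delta$. Moreover, $u-v\in\mathcal K$ and $a_i^\top(u-v)=0$ for all $i\in I$.*

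*Proof.* If $i\in I$ and $a_i^\top g_j>0$, then $\delta\alpha_j\le a_i^\top u\le\beta$. All the remaining terms of (2.4) lie in $\mathcal K$ and are orthogonal to every $a_i$ with $i\in I$. □

A *multiplier* of $(u,w)\in\mathcal C$ is a vector $\lambda\ge0$ with at most $m$ positive entries such that $w-A^\top\lambda$ lies in the range of $B^\top$. One exists by Carathéodory's theorem. Since $u^\top w=0$, it satisfies $\lambda_i\,a_i^\top u=0$ for all $i$.

**Definition 2.6.** Let $\lambda$ be a multiplier of $(u,w)\in\mathcal C$. Order the indices so that $\lambda_i-a_i^\top u$ is nonincreasing, breaking ties arbitrarily. Let the *prefix* $I_j$ consist of the first $j$ indices. The *sorted set* is

$$\mathcal S=\mathcal C_{I_0}\cup\mathcal C_{I_1}\cup\dots\cup\mathcal C_{I_s}.$$

**Lemma 2.7.** *For every $\beta\ge0$, the sets $\{i\mid\lambda_i>\beta\}$ and $\{i\mid a_i^\top u\le\beta\}$ are prefixes. The set $\mathcal S$ contains $(u,w)$ and is the union of at most $m+1$ branches.*

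*Proof.* By complementarity, the two sets equal $\{i\mid\lambda_i-a_i^\top u>\beta\}$ and $\{i\mid\lambda_i-a_i^\top u\ge-\beta\}$. The branch of the prefix $\{i\mid\lambda_i>0\}$ contains $(u,w)$.

If the row added in passing from $I_j$ to $I_{j+1}$ depends linearly on the earlier rows and the rows of $B$, then $\mathcal C_{I_j}\subseteq\mathcal C_{I_{j+1}}$. It is therefore enough to keep $I_s$ and the at most $m$ prefixes that are followed by an increase in rank. □

The next lemma says that every displacement within $\mathcal C$ is the sum of three comparable displacements into $\mathcal S$.

**Lemma 2.8.** *Let $\mathcal S$ be a sorted set of $y\in\mathcal C$. For every $y'\in\mathcal C$ there are vectors $b_1,b_2,b_3$ such that*

$$y'-y=b_1+b_2+b_3,\qquad y+b_i\in\mathcal S,\qquad \sum_{i=1}^3\|b_i\|^2\le\gamma\|y'-y\|^2. \tag{2.5}$$

*Proof.* Write $y=(u,w)$, $y'=(u',w')$ and $\rho=\|y'-y\|$. Let $\lambda$ be the multiplier that defines $\mathcal S$. We use the three prefixes

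$$J_1=\{i\mid\lambda_i>\rho/\delta\},\qquad J_2=\{i\mid a_i^\top u\le\rho\},\qquad J_3=\{i\mid\lambda_i>0\}.$$

Let $v$ be the vector given by Lemma 2.5 for $u$, $I=J_2$ and $\beta=\rho$. Let $v'=\sum_{i\notin J_1}\lambda_ia_i$. Both have norm at most $m\rho/\delta$.

*First, $(u',w-v')\in\mathcal C_{J_1}$.* We must show that $a_i^\top u'=0$ for $i\in J_1$. Let $g\in\mathcal E$ occur in a representation (2.4) of $u'$. From $w'\in\mathcal K^\circ$ and $u'^\top w'=0$ we get $g^\top w'=0$. If $a_i^\top g>0$ for some $i\in J_1$, then

$$\rho<\delta\lambda_i\le g^\top w=g^\top(w-w')\le\rho,$$

which is impossible. Thus $a_i^\top u'=0$ for all $i\in J_1$.

*Second, $(u-v,w')\in\mathcal C_{J_2}$.* Lemma 2.5 gives the conditions on $u-v$. For $i\notin J_2$ we have $a_i^\top u'\ge a_i^\top u-\rho>0$. Hence every multiplier of $y'$ vanishes outside $J_2$.

*Third, $(u+v,w+v')\in\mathcal C_{J_3}$.* Both $v$ and $u-v$ lie in $\mathcal K$. Thus $u+v\in\mathcal K$, and $a_i^\top u=0$ implies $a_i^\top v=0$. Also, $v'$ is a nonnegative combination of the $a_i$ with $i\in J_3$.

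Now take

$$b_1=(u'-u,\,-v'),\qquad b_2=(-v,\,w'-w),\qquad b_3=(v,\,v').$$

Their sum is $y'-y$, and

$$\sum_i\|b_i\|^2=\rho^2+2\|v\|^2+2\|v'\|^2\le(1+4m^2/\delta^2)\rho^2\le\gamma\rho^2. \qquad\square$$

For $z=(x,y)\in\mathcal D$, a sorted set $\mathcal S$ of $y$, and $\theta>0$, define

$$q_\theta(d)=\|H(z)+H'(z)d\|^2+\theta\|d\|^2,\qquad \Delta(z,\theta)=\|H(z)\|^2-\min_{z+d\in R^n\times\mathcal S}q_\theta(d). \tag{2.6}$$

By Lemma 2.7, $\Delta(z,\theta)\ge0$, and the minimization splits into at most $m+1$ convex quadratic programs.

**Lemma 2.9.** *For every $d$ with $z+d\in\mathcal D$,*

$$3\Delta(z,\theta)\ge-2\nabla T(z)^\top d-\gamma\big(\|H'(z)\|^2+\theta\big)\|d\|^2. \tag{2.7}$$

*Proof.* Write $d=(h,y'-y)$. With the vectors of Lemma 2.8, put $d_1=(h,b_1)$, $d_2=(0,b_2)$ and $d_3=(0,b_3)$. These are feasible in (2.6), their sum is $d$, and $\sum_i\|d_i\|^2\le\gamma\|d\|^2$. It remains to add the three inequalities

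$$\Delta(z,\theta)\ge\|H(z)\|^2-q_\theta(d_i)\ge-2\nabla T(z)^\top d_i-\big(\|H'(z)\|^2+\theta\big)\|d_i\|^2. \qquad\square$$

## 3. Stationary Point and Regularity Conditions

We first describe the stationary points and then give conditions that make them semistable solutions. The *critical cone* at $(u,w)\in\mathcal C$ is

$$C=\{v\mid Bv=0,\ w^\top v=0,\ a_i^\top v\ge0\text{ whenever }a_i^\top u=0\}.$$

Farkas' lemma gives $C^\circ=(\mathcal K^\circ\cap u^\perp)+Rw$. The following test by two convex cones adapts an idea of Ferris and Ralph [10].

**Theorem 3.1.** *Let $z=(x,u,w)\in\mathcal D$ and $H(z)=(e_1,e_2)$. Then $z$ is stationary if and only if*

$$F'(x)^\top e_1+G'(x)^\top e_2=0,\qquad -e_1\in C^\circ,\qquad -e_2\in C. \tag{3.1}$$

*In particular, suppose that $F'(x)$ is invertible and $v^\top G'(x)F'(x)^{-1}v>0$ for all nonzero $v\in C$. If $z$ is stationary, then $x$ solves the GNCP.*

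*Proof.* If $v\in C$, then $(u+tv,w)\in\mathcal C$ for small $t\ge0$. If $v'\in C^\circ$, the formula for $C^\circ$ gives $(u,w+tv')\in\mathcal C$ for small $t\ge0$.

Conversely, let $(u+tv,w+tv')\in\mathcal C$ for all small $t\ge0$. Then $w^\top v$ and $u^\top v'$ are nonnegative and have sum zero, so both vanish. Hence $v\in C$ and $w+tv'\in\mathcal K^\circ\cap u^\perp$, and the latter gives $v'\in C^\circ$.

The convex hull of $\mathcal T(z)$ is therefore $R^n\times C\times C^\circ$, which proves (3.1).

For the last assertion put $M=G'(x)F'(x)^{-1}$. By (3.1), $e_1=-M^\top e_2$ and $0\le e_1^\top e_2=-e_2^\top Me_2$. Thus $e_2=0$ and $e_1=0$. □

We call the GNCP *coherent at $x$* if $m=n$, $F'(x)$ is invertible, and $M=G'(x)F'(x)^{-1}$ is coherently oriented on $\mathcal K$. In that case let

$$\kappa(x)=\big(1+\|F'(x)^{-1}\|\big)\big(1+\nu(M)(1+\|M\|)\big). \tag{3.2}$$

**Theorem 3.2.** *Let $z=(x,u,w)\in\mathcal D$, and let the GNCP be coherent at $x$.*

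(i) *We have $\chi(z)\ge\|H(z)\|/\kappa(x)$. Hence $H(z)=0$ if $z$ is stationary.*

(ii) *If $H(z)=0$, then $z$ is semistable.*

(iii) *If the GNCP is coherent at every point and $\kappa(\cdot)$ is bounded on $R^n$, then it has exactly one solution.*

*Proof.* For $d=(h,\Delta u,\Delta w)$ and any $e=(e_1,e_2)$, the equation $H'(z)d=e$ is equivalent to

$$h=F'(x)^{-1}(\Delta u+e_1),\qquad M\Delta u-\Delta w=e_2-Me_1 .$$

By Lemma 2.4, it has exactly one solution with $z+d\in\mathcal D$. For this solution $\Delta\zeta=\Delta u-\Delta w$ satisfies

$$\|(\Delta u,\Delta w)\|\le\|\Delta\zeta\|\le\nu(M)(1+\|M\|)\|e\|.$$

Consequently

$$\|d\|\le\|h\|+\|\Delta\zeta\|\le\kappa(x)\|e\|. \tag{3.3}$$

(i) Take $e=-tH(z)$ with $t>0$ small. Then $d\in\mathcal T(z)$, $-\nabla T(z)^\top d=t\|H(z)\|^2$, and $\|d\|\le t\kappa(x)\|H(z)\|$.

(ii) For $z'\in\mathcal D$, apply (3.3) to $d=z'-z$. This gives $\|z'-z\|\le\kappa(x)\|H(z')\|+o(\|z'-z\|)$.

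(iii) Let $\kappa=\sup\kappa(\cdot)$ and $\Psi(x,\zeta)=H(x,\Pi(\zeta),\Pi(\zeta)-\zeta)$. By (3.3), linearizing $F$ and $G$ at any point turns $\Psi$ into a homeomorphism with $\kappa$-Lipschitz inverse. Near that point the linearization error has Lipschitz constant below $1/(2\kappa)$. By the contraction principle, $\Psi$ is a local homeomorphism with $2\kappa$-Lipschitz local inverses. A local homeomorphism of $R^{2n}$ into itself whose local inverses share a Lipschitz constant is bijective [20]. So $\Psi$ has exactly one zero. □

**Remark 3.3.** The number $\det M_\Phi$ is the determinant of the compression of $M$ to the span of $\Phi$, and this span lies in $\mathcal N(B)$. Hence the GNCP is coherent wherever $G'F'^{-1}$ is positive definite on $\mathcal N(B)$, which is the hypothesis of [1, Theorem 3.1]. Positive definiteness of $F'^\top G'$, assumed in [1, Theorems 3.2 and 4.3], implies that hypothesis.

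Semistability also follows from BD-regularity of the semismooth map $H_\alpha$ of [1]. At smoothing parameter zero this map is

$$H_\alpha(0,x,\lambda,\mu)=\big(0,\ \Phi_\alpha(AF(x),\lambda),\ BF(x),\ G(x)-A^\top\lambda-B^\top\mu\big).$$

Here $\Phi_\alpha$ is locally Lipschitz and vanishes exactly at complementary pairs of nonnegative vectors.

**Theorem 3.4.** *If $(0,x^*,\lambda^*,\mu^*)$ is a BD-regular zero of $H_\alpha$, then $z^*=(x^*,u^*,w^*)=(x^*,F(x^*),G(x^*))$ is semistable.*

*Proof.* Near a BD-regular zero of a semismooth map, the distance to that zero is at most a constant times the norm of the map [21]. In particular, the zero is isolated. So the convex set

$$\{(\lambda,\mu)\mid\lambda\ge0,\ \lambda_i=0\text{ if }a_i^\top u^*>0,\ A^\top\lambda+B^\top\mu=w^*\}$$

is the single point $(\lambda^*,\mu^*)$.

Let $z=(x,u,w)\in\mathcal D$ be near $z^*$, and write $w=A^\top\lambda+B^\top\mu$ with $\lambda\ge0$. Then $\lambda_i=0$ whenever $a_i^\top u^*>0$. Hoffman's error bound for linear systems gives $\|(\lambda,\mu)-(\lambda^*,\mu^*)\|=O(\|w-w^*\|)$.

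Since $\Phi_\alpha(Au,\lambda)=0$ and $Bu=0$, we have $\|H_\alpha(0,x,\lambda,\mu)\|=O(\|H(z)\|)$. Therefore $\|x-x^*\|=O(\|H(z)\|)$. By (2.1), the same bound holds for $\|z-z^*\|$. □

## 4. Algorithm and Convergence Property

On each branch, the step below is a constrained Levenberg–Marquardt step [14]. The regularization is proportional to the residual, as in [22]. Write $r_k=\|H(z^k)\|$.

**Algorithm 4.1.**

*Step 1.* Choose $\sigma>0$ and $z^0\in\mathcal D$, for example $z^0=(x^0,0,0)$. Set $k=0$.

*Step 2.* If $r_k=0$, stop. Otherwise form a sorted set $\mathcal S_k$ of $y^k$. Choose a forcing term $0\le\eta_k\le r_k^2/(2r_0^2)$, and set $\theta=\sigma r_k$.

*Step 3.* With $q_\theta$ formed at $z^k$, find $d$ such that

$$z^k+d\in R^n\times\mathcal S_k,\qquad r_k^2-q_\theta(d)\ge(1-\eta_k)\Delta(z^k,\theta). \tag{4.1}$$

If $q_\theta(d)=r_k^2$, stop.

*Step 4.* If the inequality

$$r_k^2-\|H(z^k+d)\|^2\ge\tfrac12\big(r_k^2-q_\theta(d)\big) \tag{4.2}$$

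fails, double $\theta$ and return to Step 3.

*Step 5.* Set $z^{k+1}=z^k+d$ and $\theta_k=\theta$. Increase $k$ by one and return to Step 2.

**Remark 4.2.** The residuals decrease, so $\eta_k\le1/2$. Every trial step has $q_\theta(d)\le r_k^2$, and hence

$$\|H(z^k)+H'(z^k)d\|\le r_k,\qquad \|d\|\le\frac{r_k}{\sqrt\theta}\le\sqrt{\frac{r_k}{\sigma}},\qquad \|d\|\le\frac{2\|\nabla T(z^k)\|}{\theta}. \tag{4.3}$$

For every $\tilde d$ with $z^k+\tilde d\in R^n\times\mathcal S_k$, condition (4.1) gives

$$q_\theta(d)\le q_\theta(\tilde d)+\eta_kr_k^2. \tag{4.4}$$

Every accepted step satisfies

$$r_k^2-r_{k+1}^2\ge\tfrac14\Delta(z^k,\theta_k). \tag{4.5}$$

The next property is the analogue of nonstationary repulsion in [10].

**Lemma 4.3.** *Let $\bar z\in\mathcal D$ be nonstationary. There are a neighborhood $U$ of $\bar z$ and $c>0$ such that, whenever $z^k\in U$, iteration $k$ reaches Step 5 and $r_k^2-r_{k+1}^2\ge c$.*

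*Proof.* Choose a unit vector $\bar d\in\mathcal T(\bar z)$ with $\beta=-\nabla T(\bar z)^\top\bar d>0$. Let $c_0$ bound $\|H\|$, $\|H'\|^2$ and $\|\nabla T\|$ on the closed unit ball $U_0$ about $\bar z$. For $\bar\theta\ge\max\{c_0,\sigma c_0\}$, put $t=\beta/(6\gamma\bar\theta)$.

Fix $\bar\theta$ so large that $\bar z+t\bar d\in\mathcal D$ and

$$\|H(z+d)\|^2\le\|H(z)\|^2+2\nabla T(z)^\top d+\frac{\beta t}{12}\qquad\text{for }z\in U_0,\ \|d\|\le\frac{2c_0}{\bar\theta}. \tag{4.6}$$

This is possible because the Taylor remainder is $o(1/\bar\theta)$ uniformly on $U_0$.

Apply (2.7) with $d=\bar z+t\bar d-z$. For $z\in U_0\cap\mathcal D$ and $\theta\le2\bar\theta$, we get

$$3\Delta(z,\theta)\ge-2\nabla T(z)^\top d-3\gamma\bar\theta\|d\|^2 .$$

As $z\to\bar z$, the right side tends to $2\beta t-3\gamma\bar\theta t^2=3\beta t/2$. So on some neighborhood $U\subseteq U_0$ we have $\Delta(z,\theta)\ge\beta t/3$, for all $\theta\le2\bar\theta$ and all sorted sets.

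Let $z^k\in U$. Then $r_k>0$, and every trial with $\theta\le2\bar\theta$ has $r_k^2-q_\theta(d)\ge\beta t/6$. If $\theta\in[\bar\theta,2\bar\theta]$, then (4.3) and (4.6) give $\|H(z^k+d)\|^2\le q_\theta(d)+\beta t/12$, so (4.2) holds. The doubling starts at $\sigma r_k\le\bar\theta$, and therefore a step is accepted with $\theta_k\le2\bar\theta$. We may take $c=\beta t/12$. □

**Theorem 4.4.** *For arbitrary continuously differentiable $F,G$ and arbitrary $A,B$, each iteration of Algorithm 4.1 is finite. If the algorithm stops, the last iterate is stationary. Otherwise every accumulation point of $\{z^k\}$ is stationary.*

*Proof.* At a nonstationary iterate, Lemma 4.3 shows that a step is accepted. At a stationary iterate and for large $\theta$, (4.3) forces $d\in\mathcal T(z^k)$. Then $q_\theta(d)\ge r_k^2$, so the algorithm stops unless it has already accepted a step. Finally, a nonstationary accumulation point would make $r_k^2$ decrease by a fixed positive amount infinitely often. □

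The following estimate is used for both the local rate and the iteration bound.

**Lemma 4.5.** *Let $z^*=(x^*,y^*)\in\mathcal D$ be a zero of $H$, and let $\kappa\ge1$ satisfy $\|z^j-z^*\|\le\kappa r_j$ for $j=k,k+1$. Suppose that*

$$\|H(z)-H(z^k)-H'(z^k)(z-z^k)\|\le E\qquad\text{for }z=z^*\text{ and }z=z^{k+1}.$$

*Then, with $\rho_k=\operatorname{dist}(y^*,\mathcal S_k)$,*

$$r_{k+1}\le4\rho_k+4E+9\theta_k\kappa^2r_k+2r_k^2/r_0. \tag{4.7}$$

*Proof.* Let $\tilde y$ be a point of $\mathcal S_k$ nearest to $y^*$. Put $\tilde d=(x^*,\tilde y)-z^k$ and $d=z^{k+1}-z^k$. Since $y^k\in\mathcal S_k$, we have $\rho_k\le\kappa r_k$. Thus

$$\|\tilde d\|\le2\kappa r_k,\qquad \|\tilde d-d\|\le\rho_k+\kappa r_{k+1},\qquad \|H(z^k)+H'(z^k)\tilde d\|\le E+\rho_k .$$

Let $a=\theta_k\kappa^2r_k$ and $R_k=\|H(z^k)+H'(z^k)d\|$. From (4.4) and $\|\tilde d\|^2-\|d\|^2\le2\|\tilde d\|\,\|\tilde d-d\|$ we obtain

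$$R_k^2\le(E+\rho_k)^2+\eta_kr_k^2+4a\rho_k+4ar_{k+1}.$$

Now use $r_{k+1}^2\le2R_k^2+2E^2$, together with $8a\rho_k\le4a^2+4\rho_k^2$ and $8ar_{k+1}\le32a^2+r_{k+1}^2/2$. This gives

$$r_{k+1}^2\le16\rho_k^2+12E^2+72a^2+4\eta_kr_k^2,$$

and (4.7) follows. □

**Theorem 4.6.** *Suppose that Algorithm 4.1 generates an infinite sequence with an accumulation point $z^*$ that is a semistable zero of $H$. Then $z^k\to z^*$ Q-superlinearly, and eventually the first trial step is always accepted. If $F'$ and $G'$ are Lipschitz near $x^*$, the convergence is Q-quadratic.*

*Proof.* All estimates refer to iterates $z^k$ approaching $z^*$. A branch that does not contain $y^*$ has positive distance from it. Since $y^k\in\mathcal S_k$, it follows that $y^*\in\mathcal S_k$ when $z^k$ is close to $z^*$.

Let $d$ be the first trial step, so that $\theta=\sigma r_k$. Taking $\tilde d=z^*-z^k$ in (4.4) gives

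$$q_\theta(d)\le o(r_k^2)+\sigma\kappa^2r_k^3+\eta_kr_k^2=o(r_k^2).$$

By (4.3), $d\to0$. Hence $r^+=\|H(z^k+d)\|$ satisfies $r^+\le o(r_k)+o(\|d\|)$. Semistability gives $\|d\|\le\kappa(r_k+r^+)$, and so $r^+=o(r_k)$. Thus (4.2) holds, and

$$\|z^{k+1}-z^*\|\le\kappa r_{k+1}=o(\|z^k-z^*\|).$$

Once an iterate is close enough to $z^*$, the whole sequence therefore converges to it superlinearly.

For Lipschitz Jacobians, Lemma 4.5 applies with $\rho_k=0$, $E=O(r_k^2)$ and $\theta_k=\sigma r_k$. It gives $r_{k+1}=O(r_k^2)$, and hence $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$. □

By Theorem 3.4, this covers every solution that is BD-regular in the sense of [1].

**Corollary 4.7.** *Suppose that $\{x^k\}$ is infinite and has an accumulation point $x^*$ at which the GNCP is coherent. Then $x^*$ is a solution, and the conclusions of Theorem 4.6 hold.*

*Proof.* Since $\|y^k\|\le\|(F(x^k),G(x^k))\|+r_0$, some point $(x^*,y^*)$ is an accumulation point of $\{z^k\}$. Apply Theorems 4.4, 3.2 and 4.6 in turn. □

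We now bound the number of iterations. Let $\Omega=\{z\in\mathcal D\mid\|H(z)\|\le r_0\}$. We use the following assumptions.

**(A1)** There are $\kappa\ge1$ and $L$ such that $\chi(z)\ge\|H(z)\|/\kappa$ and $\|H'(z)\|\le L$ for all $z\in\Omega$.

**(A2)** $H'$ is Lipschitz with constant $\Lambda$ on the set of points within distance $\max\{\kappa r_0,\sqrt{r_0/\sigma}\}$ of $\Omega$.

The first inequality in (A1) is a Polyak–Łojasiewicz inequality for $T$ on $\mathcal D$. Note that $L\ge1$. Put

$$\bar\sigma=\max\{\sigma,4\Lambda\},\qquad Q=24\gamma\kappa^2=\frac{120\,m^2\kappa^2}{\delta^2},$$

and let $N(\epsilon)$ be the number of iterates with $r_k>\epsilon$. The algorithm does not use any of $\kappa,L,\Lambda,\delta$.

**Theorem 4.8.** *Assume (A1) and (A2), and let $0<\epsilon\le r_0/2$.*

(i) *Step 3 is executed at most $1+\log_2(\bar\sigma/\sigma)$ times per iteration. The iterates stop at, or converge to, a zero of $H$, and*

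$$N(\epsilon)\le1+Q\big(L^2\ln(r_0/\epsilon)+2\bar\sigma r_0\big). \tag{4.8}$$

(ii) *If the solution of the GNCP is unique, then*

$$N(\epsilon)\le N_0+\big\lceil\log_2\log_2(r_0/\epsilon)\big\rceil, \tag{4.9}$$

*where*

$$N_0=2m+1+Q\Big(mL^2\ln\frac{16m\kappa}{\delta}+L^2\ln\big(8+44\bar\sigma\kappa^2r_0\big)+2\bar\sigma r_0\Big).$$

*Proof.* We begin with a standard consequence of (A1). For $z\in\Omega$, $r=\|H(z)\|$ and $t\in(0,1]$, there is $z'\in\mathcal D$ with

$$\|z'-z\|\le\kappa tr,\qquad \|H(z')\|\le(1-t)r. \tag{4.10}$$

To see this, fix $\kappa'>\kappa$ and let $z'$ minimize the coercive function

$$\max\{\|H(\cdot)\|-(1-t)r,\,0\}+\|\cdot-z\|/\kappa'$$

over $\mathcal D$. The minimum is at most $tr$, so $z'\in\Omega$ and $\|z'-z\|\le\kappa'tr$. If $\|H(z')\|>(1-t)r$, then (A1) gives a unit tangent direction along which $\|H\|$ decreases at rate at least $1/\kappa>1/\kappa'$. This contradicts minimality. Letting $\kappa'\downarrow\kappa$ and passing to a subsequence proves (4.10).

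(i) If $\theta\ge2\Lambda r_k$, then (A2) and (4.3) give

$$\|H(z^k+d)\|^2\le\|H(z^k)+H'(z^k)d\|^2+\Big(\Lambda r_k+\frac{\Lambda^2r_k^2}{4\theta}\Big)\|d\|^2\le q_\theta(d).$$

So (4.2) holds. Hence $\theta_k\le\bar\sigma r_k$, which bounds the number of trials. By (A1) and Theorem 4.4, the algorithm can stop only at a zero of $H$.

Apply (4.10) at $z^k$ and put $d=z'-z^k$. Then

$$\nabla T(z^k)^\top d\le H(z^k)^\top\big(H(z')-H(z^k)\big)+\tfrac12\Lambda r_k\|d\|^2\le-tr_k^2+\tfrac12\Lambda\kappa^2t^2r_k^3 .$$

With $c_k=\gamma\kappa^2(L^2+2\bar\sigma r_k)\ge1$, Lemma 2.9 yields

$$3\Delta(z^k,\theta_k)\ge r_k^2(2t-c_kt^2).$$

Choose $t=1/c_k$. By (4.5), $r_k^2-r_{k+1}^2\ge r_k^2/(12c_k)$, and therefore

$$r_k-r_{k+1}\ge\frac{r_k}{Q(L^2+2\bar\sigma r_k)}. \tag{4.11}$$

Thus $r_k$ decreases geometrically. By (4.3) the steps are summable, so the iterates converge to a zero of $H$. When $r_{k+1}>0$, inequality (4.11) also implies

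$$1\le Q\Big(L^2\ln\frac{r_k}{r_{k+1}}+2\bar\sigma(r_k-r_{k+1})\Big). \tag{4.12}$$

Summing over $0\le k\le N(\epsilon)-2$ gives (4.8).

(ii) Let $z^*=(x^*,u^*,w^*)$ be the only zero of $H$ in $\mathcal D$. Taking $t=1$ in (4.10) gives $\|z^k-z^*\|\le\kappa r_k$ for all $k$. In particular, $\|z^{k+1}-z^k\|\le2\kappa r_k$. Lemma 4.5 applies with $E=2\Lambda\kappa^2r_k^2$ and shows that

$$r_{k+1}\le4\rho_k+\Gamma r_k^2,\qquad \Gamma=11\bar\sigma\kappa^2+2/r_0. \tag{4.13}$$

We show that $\rho_k$ matters at no more than $m$ scales. Counting scales in this way goes back to exact algorithms for linear programming [23, 24].

Fix a representation (2.4) of $u^*$, with coefficients $\alpha_1,\dots,\alpha_p$. Consider the prefix $I=\{i\mid a_i^\top u^k\le\kappa r_k\}$. For $i\notin I$ we have $a_i^\top u^*>0$, so the multipliers of $y^*$ vanish outside $I$. For $i\in I$ we have $a_i^\top u^*\le2\kappa r_k$. Lemma 2.5 now provides a point $(u^*-v,w^*)\in\mathcal C_I\subseteq\mathcal S_k$, where $v$ is a sum of terms with $\alpha_j\le2\kappa r_k/\delta$. Taking the largest such term, we conclude that either $\rho_k=0$ or

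$$\alpha_j\le2\kappa r_k/\delta\quad\text{and}\quad\rho_k\le m\alpha_j\qquad\text{for some }j. \tag{4.14}$$

Call iteration $k$ *quadratic* if $r_k\le1/(4\Gamma)$ and $r_{k+1}\le2\Gamma r_k^2$. Define

$$W_0=\Big[\frac1{4\Gamma},\,r_0\Big],\qquad W_j=\Big[\frac{\delta\alpha_j}{2\kappa},\,8m\alpha_j\Big]\quad(1\le j\le p).$$

If iteration $k$ is not quadratic, then $[r_{k+1},r_k]$ meets one of these intervals. This is clear when $r_k>1/(4\Gamma)$. Otherwise $r_{k+1}>2\Gamma r_k^2$, so (4.13) gives $r_{k+1}<8\rho_k$. Then (4.14) gives $r_k\ge\delta\alpha_j/(2\kappa)$ and $r_{k+1}<8m\alpha_j$ for some $j$.

Because the residuals decrease, at most one interval $[r_{k+1},r_k]$ meets $W_0$ without lying in it. At most two do so for each $W_j$ with $j\ge1$. This accounts for at most $2m+1$ iterations.

For every other nonquadratic iteration, $[r_{k+1},r_k]$ lies in one of $W_0,\dots,W_p$. Over these iterations,

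$$\sum\ln\frac{r_k}{r_{k+1}}\le\ln(4\Gamma r_0)+m\ln\frac{16m\kappa}{\delta},\qquad \sum(r_k-r_{k+1})\le r_0 .$$

By (4.12), the total number of nonquadratic iterations is at most $N_0$.

Finally, put $\vartheta_k=2\Gamma r_k$. A quadratic iteration has $\vartheta_k\le1/2$ and $\vartheta_{k+1}\le\vartheta_k^2$, and no iteration increases $\vartheta_k$. If a quadratic iteration $k$ is preceded by $i$ others, then $\vartheta_k\le2^{-2^i}$. Since $\Gamma\ge2/r_0$, this implies $r_k\le r_0\,2^{-2^i}$. So at most $\lceil\log_2\log_2(r_0/\epsilon)\rceil$ quadratic iterations have $r_k>\epsilon$, which proves (4.9). □

The coefficients $\alpha_j$ may be arbitrarily small. They determine where the intervals $W_j$ lie, but not how many iterations are spent in them.

**Corollary 4.9.** *Suppose that the GNCP is coherent everywhere with $\kappa(x)\le\kappa$, and that $H'$ is bounded by $L$ and Lipschitz. Then (4.9) holds from every starting point. If $F$ and $G$ are also affine and $\sigma=1/r_0$, then*

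$$N_0=O\Big(\frac{m^3\kappa^2L^2}{\delta^2}\ln\frac{2m\kappa}{\delta}\Big),$$

*independently of the starting point and of the constant terms of $F$ and $G$.*

*Proof.* Theorem 3.2 gives (A1) and uniqueness. In the affine case $\Lambda=0$, so $\bar\sigma r_0=1$. □

## 5. Examples

The following exact examples show the scope of the assumptions. We report no numerical experiments.

**Example 5.1.** For $\mathcal K=R^m_+$ and $A=I$, we have $\delta=1$. More generally, let $\mathcal K$ be pointed, and suppose that the rows of $A$ and the extreme rays are positive multiples of vectors with entries in $\{0,\pm1\}$. A positive inner product of two such vectors is at least $1$, so $\delta\ge1/m$. For these cones, the bounds of Theorem 4.8 are polynomial in $m$ whatever the number of constraints.

**Example 5.2.** Let $\mathcal K=\{v\in R^3\mid v_1\ge|v_2|,\ v_1\ge|v_3|\}$. The rows of $A$ are $(1,\pm1,0)/\sqrt2$ and $(1,0,\pm1)/\sqrt2$. Take

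$$F(x)=x,\qquad G(x)=Mx+\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad M=\begin{pmatrix}3&0&0\\0&-1&2\\0&-2&-1\end{pmatrix}.$$

The matrix $M$ has negative diagonal entries. Nevertheless, $\det M_\Phi$ equals $1$ at the apex, $1/3$ on each ray, $1$ on each facet, and $15$ on $\mathcal K$. By Corollaries 4.7 and 4.9, Algorithm 4.1 reaches or converges quadratically to the solution $x^*=0$ from every starting point.

The multipliers at $x^*$ include all vectors $(\tau,\tau,\tau',\tau')\ge0$ with $\tau+\tau'=1/\sqrt2$. So the zeros of $H_\alpha$ are not isolated, and BD-regularity fails.

The Newton system of [1] can also be singular. For a positive smoothing parameter, it is singular exactly when $\det(M+A^\top DA)=0$. Here $D$ is diagonal, and $D_{ii}$ is the ratio $\partial_a\phi_\alpha/\partial_b\phi_\alpha$ for the smoothing function [1, (2.7)] at $(a,b)=([Ax]_i,\lambda_i)$. At $x=0$, this ratio tends to $1/2$ as $\lambda_i\to-\infty$ and to $\infty$ as $\lambda_i\to\infty$. It therefore takes every value above $1/2$. For $D=\operatorname{diag}(t,t,t',t')$,

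$$\det(M+A^\top DA)=(3+t+t')\big((t-1)(t'-1)+4\big),$$

which vanishes at $t=17$, $t'=3/4$. Thus, for every positive smoothing parameter, the algorithm of [1] has an admissible starting point with a singular Newton matrix.

**Example 5.3.** The hypotheses of Theorem 4.8(ii) do not imply coherence. Let $F(x)=x$ and $G(x)=-x$, and let $\mathcal K$ be any polyhedral cone that is not a subspace. The determinants $\det M_\Phi=(-1)^{\dim\Phi}$ change sign, and the only solution is $x^*=0$.

For $z\in\mathcal D$ we have $\|y\|=\|u+w\|\le\sqrt2\,\|H(z)\|$ and $\|x\|\le\|H(z)\|+\|y\|$. Hence $\|z\|\le4\|H(z)\|$. Since $-z\in\mathcal T(z)$ and $H'(z)z=H(z)$, assumption (A1) holds with $\kappa=4$.

## 6. Conclusion

Sorting the constraints reduces the complementary branches of a polyhedral cone to at most $m+1$ convex pieces, while preserving descent up to a factor that depends only on $m$ and $\delta$. The resulting method has stationary accumulation points for all continuously differentiable data. Coherence at one accumulation point gives the convergence rates of [1] without positive definiteness, rank conditions or BD-regularity. Under (A1), (A2) and uniqueness of the solution, at most $N_0$ iterations fail to be quadratic.

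Three limitations remain. The bounds are polynomial in $\kappa$ and $1/\delta$, not in their logarithms. For nonunique solutions, our explicit bound is only the linear one in (4.8). Finally, monotonicity without strictness does not exclude other stationary points: for $\mathcal K=R_+$, $F(x)=x$ and $G(x)=1$, the point $(1,1,0)$ is stationary but is not a zero of $H$.
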